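\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathbf{I}}

\begin{document}

\title{Outlier-robust Pauli tomography of randomly perturbed low-rank states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed sensing reconstructs a density matrix of rank $r$ and dimension $d$ from few random Pauli expectation values, as long as their errors are small. Gross errors can be fatal: a stabilizer state is turned into an orthogonal state by changing a fraction $O(1/d)$ of its values. We show that this fragility disappears under a small random perturbation of the state. Let $r\le\sqrt d$, and let the support of the state be Haar random, or a Gaussian perturbation of any fixed size of an arbitrary subspace. Suppose that each value fails independently with a fixed probability $p<1/2$, that an adversary selects a further fraction $c/r$ for a small constant $c$, and that all these values are overwritten arbitrarily. Then $O(rd)$ observables suffice with high probability. If the other values are exact, a low-rank subgradient iteration reaches error $\varepsilon$ in $O(r\log(r/\varepsilon))$ steps, whatever the condition number. Under shot noise it uses $O(r^2d^2/\varepsilon^2)$ copies. The order $rd$ and the threshold $1/2$ are both optimal. The proof rests on a dimension-free inequality between the trace distance and the normalized mean absolute difference of Pauli expectation values. In contrast, for unperturbed stabilizer states with random outliers, statistical query algorithms need superpolynomially many queries at any sample size $d^{2-\Omega(1)}$.
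\end{abstract}

\section{Introduction}
Quantum state tomography reconstructs a density matrix $\rho$ of dimension $d=2^n$ from measurement data. When $\rho$ has rank $r$, it is enough to know the expectation values of $rd\,\mathrm{polylog}(d)$ random Pauli observables \cite{GLFBE,Liu,FGLE}. Non-convex algorithms make the reconstruction fast \cite{KKP,HKYCH}. In particular, Hsu, Kuo, Yu, Cai and Hsieh \cite{HKYCH} proved that Riemannian gradient descent (RGD) converges with a universal contracting factor from $O(\kappa^2r^2d\log^6d)$ observables, where $\kappa$ is the condition number of $\rho$.

These guarantees require small errors. An experiment with exponentially many settings can hardly avoid some that are simply wrong, for example because a pulse was misprogrammed or a record was mislabeled. Such outliers are very large on the scale of the signal, since a typical Pauli expectation value is at most of order $d^{-1/2}$. If a fraction $p$ of the $m$ values is replaced by random signs, the noise parameter in the RGD guarantee becomes of order $d\sqrt{p/m}$. It is small only for $m\gg pd^2$, and then nothing is left of the compression.

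For Gaussian measurements, the remedy is to minimize absolute residuals \cite{CT,LZSV,CCD,TMC}. Its analysis needs a restricted isometry property (RIP) from the Frobenius norm to the $\ell_1$ norm. Pauli measurements violate this property by a factor of order $\sqrt d$, and the failure is real. The GHZ and Hadamard states, which are the test states of \cite{HKYCH}, have only $d$ nonzero Pauli expectation values out of $d^2$. No method can protect them against an adversary who controls a suitable fraction of order $1/d$ of the data.

In this paper we show that such states are exceptional. After a small random perturbation of its eigenvectors, a state of rank $r\le\sqrt d$ can be recovered from $O(rd)$ Pauli observables even if a random $49\%$ of the values are overwritten. At bounded rank, a constant fraction of the positions can also be chosen by an adversary.

Sec.~\ref{S:prelim} describes the data model. Sec.~\ref{S:main} presents the algorithm, the main theorems and their proofs. Sec.~\ref{S:limits} proves the lower bounds, and Sec.~\ref{S:concl} concludes.

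\subsection{Overview of the main results}
We draw $m$ Pauli observables $S_i$ independently and uniformly. Each index fails independently with probability $p$, and an adversary selects up to $qm$ further indices. On all these indices the reported value $y_i$ is arbitrary. On the remaining ones, $y_i$ is $\Tr(S_i\rho)$ plus noise, and $\lambda$ denotes $\sqrt d/m$ times the $\ell_1$ norm of this noise. The algorithm is not told which indices are wrong.

Let $\Gamma\in\mathbb C^{d\times r}$ have independent centered complex Gaussian entries of variance $1/d$, so that its columns are nearly unit vectors.

\begin{theorem}\label{Thm:simple}
(Simplified) Fix $0\le p<1/2$ and $0<\eta\le1$. There are constants $C,c>0$, depending only on $p$ and $\eta$, with the following property. Let $r\le\sqrt d$, let $U_0\in\mathbb C^{d\times r}$ be any fixed isometry, and let $\rho$ be any state supported on the range of $U_0+\eta\Gamma$, or on the range of $\Gamma$. If $m\ge Crd$ and $q\le c/r$, then with probability at least $1-Ce^{-c\sqrt d}$ the output of Algorithm~\ref{alg} after $T$ steps satisfies
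\[
\|\widehat\rho-\rho\|_*\le C\sqrt r\left[(1-c/r)^T+\lambda\right].
\]
\end{theorem}

The eigenvalues of $\rho$ are unrestricted. If $U_0$ holds the eigenvectors of a given state, replacing it by $U_0+\eta\Gamma$ and normalizing moves the state by $O(\eta)$ in trace norm. The main step behind Theorem~\ref{Thm:simple} is that such a state $\rho$ obeys
\begin{equation}\label{Eq:key}
\|\sigma-\rho\|_*\le C\sqrt{rd}\cdot\frac1{d^2}\sum_{P}\big|\Tr(P\sigma)-\Tr(P\rho)\big|
\qquad\text{for every state }\sigma,
\end{equation}
where the sum runs over all Pauli observables. The competitor $\sigma$ may have any rank and may depend on $\rho$.

\subsection{Technical Contribution}
\begin{itemize}
\item The difficulty in Eq.~(\ref{Eq:key}) is that $\sigma$ has at least as many parameters as $\rho$ has random bits to spend, so a direct union bound fails. We cut $\sigma-\rho$ into $K$ blocks of rows according to the first $\log_2K$ qubits. This cannot increase the $\ell_1$ norm of the Pauli coefficients. Each block is tested with $K$ times fewer parameters, while it still sees all of the randomness. A second argument, over the scales of the singular values, gives the optimal factor $\sqrt r$ without logarithms.

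\item For the states covered, the number of observables falls from the $O(\kappa^2r^2d\log^6d)$ of \cite{HKYCH} to $O(rd)$, which is the number of parameters. At bounded rank, the tolerated adversarial fraction rises from the worst-case $O(2^{-n})$ to a constant.

\item The rate $1/2$ of random failures cannot be improved. Some assumption on the state is also needed. For stabilizer states, $O(d\log^2d)$ values with random outliers still identify the state, but we prove that statistical query algorithms cannot find it efficiently from $d^{2-\Omega(1)}$ values.
\end{itemize}

\subsection{Related work}
The closest earlier result is \cite{HKYCH}. It covers all low-rank states and needs fewer iterations than our method when $r$ is large, but it does not treat outliers. Its recent extension to quantized data \cite{CHY} keeps the requirement $\widetilde O(\kappa^2r^2d)$. Ma and Shang \cite{MS} recover a state together with sparse errors through a generalized RIP. Any guarantee that is uniform over states and error positions is limited to a fraction $O(1/d)$, by Proposition~\ref{Prop:limits}. Aliakbarpour, Braverman, Chia and Liu \cite{ABCL} study a different model, in which individual measurement outcomes are corrupted and the measurement can be chosen freely.

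Decoding by $\ell_1$ minimization was analyzed by Cand\`es and Tao \cite{CT}. It was applied to Gaussian phase retrieval in \cite{Hand} and to low-rank recovery in \cite{LZSV,CCD,TMC}. For sparse vectors and Fourier-type measurements, \cite{Li,NT} correct randomly located errors when the signal has random signs, with logarithmic oversampling. These works already use randomness of the signal to exclude bad instances. Our perturbation model follows smoothed analysis \cite{ST}.

The algorithm is assembled from known parts: geometrically decreasing steps \cite{Goffin}, projection onto low-rank density matrices \cite{KBCK}, and a working rank above the true rank \cite{JTK}. The $\ell_1$ norm of the Pauli coefficients is a standard measure of nonstabilizerness \cite{LOH}. The new ingredient is the uniform inequality (\ref{Eq:key}).

\section{Preliminary}\label{S:prelim}

\subsection{Notations}
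The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle X,Y\rangle=\Tr(X^\dagger Y)$. Singular values are written $s_1\ge s_2\ge\cdots$ and are padded with zeros. From now on $C,c$ are positive absolute constants that may change between occurrences.

Let $\cP$ be the set of the $d^2$ Pauli observables, and let $\E_P$ be the average over it. For $X\in\mathbb C^{d\times d}$ put
\[
\widehat X(P)=\sqrt d\,\Tr(PX),\qquad \|X\|_{\cP}=\E_P|\widehat X(P)|.
\]
Orthogonality gives $\Tr(XV)=\E_P\widehat X(P)\widehat V(P)$ and $\E_P|\widehat X(P)|^2=\|X\|_F^2$. In particular $\|X\|_{\cP}\le\|X\|_F$. Multiplying $X$ by a Pauli observable permutes its coefficients up to phases, and so preserves $\|X\|_{\cP}$.

For $t>0$ define $\Phi_t(V)=\big(\E_P(|\widehat V(P)|-t)_+^2\big)^{1/2}$. This function is $1$-Lipschitz in the Frobenius norm. The Cauchy--Schwarz inequality and $(x-t)_+\le x^2/(4t)$ give
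\begin{equation}\label{Eq:clip}
|\Tr(XV)|\le t\|X\|_{\cP}+\Phi_t(V)\|X\|_F,\qquad
\Phi_t(V)^2\le\frac{\E_P|\widehat V(P)|^4}{16t^2}.
\end{equation}

Let $\Delta=\sigma-\rho$ be a difference of states, with $\operatorname{rank}\rho\le r$. Since $\Delta$ is traceless, $|\Tr(Q\Delta)|\le\|\Delta\|_*/2$ for every projector $Q$. The projector $Q_-$ onto the negative eigenspace of $\Delta$ has rank at most $r$, so
\begin{equation}\label{Eq:neg}
\|\Delta\|_*=-2\Tr(Q_-\Delta)\le2\sqrt r\,\|\Delta\|_F.
\end{equation}

\subsection{Random supports and the spread of a state}
The following quantity takes the place of the RIP constant.

\begin{definition}
The \emph{spread} of a state $\rho$ is
\[
\alpha(\rho)=\inf_{\sigma\ne\rho}\frac{\|\sigma-\rho\|_{\cP}}{\|\sigma-\rho\|_*},
\]
where the infimum is over all states. We call $\rho$ \emph{$\eta$-aligned} with a projector $\Pi$ if $\|\Pi v\|_2\ge\eta\|v\|_2$ for all $v$ in the range of $\rho$.
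\end{definition}

We use three standard facts \cite{Ver,BLM}. In the first two, $\Gamma$ is the Gaussian matrix defined above and $r\le\sqrt d$. Its range is a Haar random subspace.
\begin{itemize}
\item[(G1)] If $h$ is $L$-Lipschitz in the Frobenius norm, then $\Pr[h(\Gamma)\ge\E h(\Gamma)+Lu]\le e^{-du^2}$.
\item[(G2)] Fix an isometry $U_0\in\mathbb C^{d\times r}$. With probability at least $1-Ce^{-c\sqrt d}$, the $r$ singular values of $\Gamma$ lie in $[1/2,2]$ and $\|\Gamma^\dagger U_0\|\le Cd^{-1/4}$.
\item[(G3)] (Sudakov's inequality) A subset of the nuclear unit ball of $\mathbb C^{d\times d}$ that is $t$-separated in the Frobenius norm has at most $\exp(Cd/t^2)$ elements.
\end{itemize}

\subsection{Sampling coefficients with noise and outliers}\label{S:model}
The observables $S_1,\dots,S_m$ are independent and uniform in $\cP$. The failure set $\mathcal F\subseteq[m]$ contains each index with probability $p$, independently of the other indices and of the $S_i$. The set $\mathcal E\subseteq[m]$ is arbitrary subject to $|\mathcal E|\le qm$. The data $y\in\mathbb R^m$ are arbitrary, and their noise level is
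\[
\lambda=\frac{\sqrt d}{m}\sum_{i\notin\mathcal F\cup\mathcal E}|y_i-\Tr(S_i\rho)|.
\]
Both $\mathcal E$ and $y$ may depend on $\rho$, on $\mathcal F$ and on all the $S_i$. The next lemma transfers averages over $\cP$ to the sample. It is proved in Appendix~\ref{App:sample}.

\begin{lemma}\label{Lem:sample}
Let $m\ge d$, and let $h:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $h(0)=0$. Let $\xi_i\in\{\pm1\}$ be i.i.d.\ with mean $b$, independent of the $S_i$. With probability at least $1-e^{-\sqrt d}$, every Hermitian $X$ with $\|X\|_*\le1$ satisfies
\[
\Big|\frac1m\sum_{i=1}^m\xi_i\,h(\widehat X(S_i))-b\,\E_Ph(\widehat X(P))\Big|\le C\sqrt{d/m}.
\]
\end{lemma}

\section{Solving tomography with outliers via low-rank subgradient descent}\label{S:main}
We minimize the absolute residuals
\[
f(X)=\frac{\sqrt d}m\sum_{i=1}^m|\Tr(S_iX)-y_i|
\]
over density matrices. For a Hermitian matrix $Z$ with eigenvalues $\zeta_1\ge\zeta_2\ge\cdots$ and eigenvectors $v_i$, let
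\[
\mathcal H_R(Z)=\sum_{i\le R}(\zeta_i-\vartheta)_+\,v_iv_i^\dagger,
\]
where $\vartheta$ is chosen to make the trace equal to one.

\begin{algorithm}[H]
\caption{Low-rank subgradient descent}\label{alg}
\begin{algorithmic}
\STATE Input: the pairs $(S_i,y_i)$, the rank $r$, a parameter $0<a\le r^{-1/2}$ and a step count $T$.
\STATE Set $R=\min\{d,\lceil257\sqrt r/a^2\rceil\}$ and $\bar\gamma=(1-a^2/128)^{1/2}$. Let $X_0$ be any pure state.
\FOR{$k=0,\dots,T-1$}
\STATE 1. compute the subgradient $G_k=\frac{\sqrt d}m\sum_i\operatorname{sign}(\Tr(S_iX_k)-y_i)\,S_i$.
\STATE 2. update $X_{k+1}=\mathcal H_R\big(X_k-\frac a{16}\bar\gamma^kG_k\big)$.
\ENDFOR
\STATE Output: the matrix $\widehat\rho$ among $X_0,\dots,X_T$ with the smallest value of $f$.
\end{algorithmic}
\end{algorithm}

Each step applies the measurement map and its adjoint once and computes $R$ leading eigenpairs. We work in exact arithmetic. The algorithm does not need to know $\lambda$.

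\subsection{The main theorems for recovering the density matrix}
The first theorem applies to any state, in terms of its spread.

\begin{theorem}\label{Thm:alg}
Let $0\le p<1/2$, $0<\alpha\le r^{-1/2}$ and $a=(1-2p)\alpha/2$. Suppose that $m\ge Cd/a^2$ and $q\le a^2/16$. With probability at least $1-3e^{-\sqrt d}$ over the $S_i$ and $\mathcal F$, the following holds simultaneously for all states $\rho$ of rank at most $r$ with $\alpha(\rho)\ge\alpha$, and for all $\mathcal E$, $y$ and $T$. The output of Algorithm~\ref{alg} satisfies
\[
\|\widehat\rho-\rho\|_*\le\frac4a\left(\bar\gamma^T+\lambda\right).
\]
\end{theorem}

The second theorem shows that a small random component forces the spread to be large.

\begin{theorem}\label{Thm:spread}
(main result) Let $r\le\sqrt d$ and $d^{-1/50}\le\eta\le1$, and let $\Pi$ be the projector onto the range of $\Gamma$. With probability at least $1-Ce^{-c\sqrt d}$, every state $\rho$ that is $\eta$-aligned with $\Pi$ satisfies
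\[
\alpha(\rho)\ge\frac{c\,\eta^{22}}{\sqrt r}.
\]
\end{theorem}

\begin{remark}
The factor $r^{-1/2}$ is optimal. If $\rho$ and $\sigma$ are maximally mixed on orthogonal subspaces of dimension $r$, then $\|\sigma-\rho\|_*=2$ and $\|\sigma-\rho\|_{\cP}\le\sqrt{2/r}$. We have not tried to optimize the power of $\eta$.
\end{remark}

Together they give the precise form of Theorem~\ref{Thm:simple}.

\begin{corollary}\label{Cor:main}
Let $r\le\sqrt d$, $d^{-1/60}\le\eta\le1$ and $0\le p<1/2$, and fix an isometry $U_0\in\mathbb C^{d\times r}$. Put $a=c(1-2p)\eta^{22}/\sqrt r$, and suppose that $m\ge Cd/a^2$ and $q\le a^2/16$. With probability at least $1-Ce^{-c\sqrt d}$, the error bound of Theorem~\ref{Thm:alg} holds for every state supported on the range of $U_0+\eta\Gamma$ or on the range of $\Gamma$.

Suppose further that each value outside $\mathcal F\cup\mathcal E$ is the mean of $l\ge256d/(a\varepsilon)^2$ shots, where $0<\varepsilon<1$. Then $\|\widehat\rho-\rho\|_*\le\varepsilon$ after $\lceil256a^{-2}\ln(8/(a\varepsilon))\rceil$ steps, except with additional probability $e^{-m/2}$. For fixed $p$ and $\eta$, a total of $ml=O(r^2d^2/\varepsilon^2)$ copies suffices.
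\end{corollary}

\begin{proof}
We may assume that $d$ is large, since otherwise the probability bound is empty. States on the range of $\Gamma$ are $1$-aligned with $\Pi$. On the event (G2) we have $\|\Pi U_0\|\le2\|\Gamma^\dagger U_0\|\le\eta/4$. For $v=(U_0+\eta\Gamma)w$, it follows that $\|v\|_2\le3\|w\|_2$ and
\[
\|\Pi v\|_2\ge\eta\|\Gamma w\|_2-\|\Pi U_0w\|_2\ge\eta\|w\|_2/4.
\]
Hence states on the range of $U_0+\eta\Gamma$ are $(\eta/12)$-aligned with $\Pi$, and $\eta/12\ge d^{-1/50}$. Theorems~\ref{Thm:spread} and~\ref{Thm:alg} give the first claim.

For the second, let $z_i$ be the shot error of index $i$ before any overwriting. Then $\lambda\le\frac{\sqrt d}m\sum_{i=1}^m|z_i|$. The right side has mean at most $\sqrt{d/l}$, and one shot changes it by at most $2\sqrt d/(ml)$. By the bounded differences inequality, $\lambda\le2\sqrt{d/l}$ with probability at least $1-e^{-m/2}$. Each of the two terms in the error bound is then at most $\varepsilon/2$.
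\end{proof}

\begin{remark}
For comparison, the guarantees of \cite{FGLE,HKYCH} use $O(r^2d^2\log d/\varepsilon^2)$ copies when there are no outliers.
\end{remark}

For pure states there is also a criterion without randomness. It is proved in Appendix~\ref{App:flat}.

\begin{proposition}\label{Prop:flat}
Let $g$ be a unit vector with $\langle g|P|g\rangle^2\le\mu/d$ for all $P\ne\Id$. Every unit vector $\psi$ with $|\langle g|\psi\rangle|\ge\eta>0$ satisfies
\[
\alpha(\psi\psi^\dagger)\ge\frac{\eta^4}{36\sqrt{1+\mu}}.
\]
One may take $\mu=16$ for the cubic phase state $g=d^{-1/2}\sum_{x\in\mathbb F_d}(-1)^{\operatorname{tr}(x^7)}|x\rangle$, where $\operatorname{tr}$ is the field trace to $\mathbb F_2$.
\end{proposition}

\subsection{The proof of Theorem \ref{Thm:spread}}
Again we may assume that $d$ exceeds an absolute constant. The proof has three steps.
\begin{itemize}
\item We show that a matrix $X$ with small $\|X\|_{\cP}$ nearly annihilates $\Gamma$, relative to $\|X\|_F$.
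\item We convert this into a bound relative to $\|X\|_*$.
\item We use positivity to show that $\sigma-\rho$ cannot nearly annihilate $\Gamma$.
\end{itemize}

\begin{lemma}\label{Lem:block}
With probability at least $1-Ce^{-c\sqrt d}$, for all $X\in\mathbb C^{d\times d}$, all $k\le r$ and all $\theta\in[d^{-1/8},1]$,
\[
\sqrt k\,s_k(X\Gamma)\le C\left(\theta\|X\|_F+\theta^{-5}\|X\|_{\cP}\right).
\]
\end{lemma}

\begin{proof}
Let $K\le\sqrt d$ be a power of two. Let $E_1,\dots,E_K$ be the projectors that fix the first $\log_2K$ qubits in the computational basis. Each $E_j$ has rank $d/K$ and is an average of $K$ signed Pauli observables. Therefore
\begin{equation}\label{Eq:Ej}
\|E_jX\|_{\cP}\le\|X\|_{\cP}.
\end{equation}

\emph{Bounding one block.} Fix $i\le r$ and $j\le K$, put $t=\sqrt{Ki}$, and let
\[
\mathcal Y=\{Y\in\mathbb C^{r\times d}:\ Y=YE_j,\ \|Y\|\le1,\ \operatorname{rank}Y\le i\}.
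\]
For fixed $Y\in\mathcal Y$, each coefficient $\widehat{\Gamma Y}(P)$ is a complex Gaussian of variance $\|Y\|_F^2\le i$. Its fourth absolute moment is at most $2i^2$, so Eq.~(\ref{Eq:clip}) gives $\E\,\Phi_t(\Gamma Y)\le\sqrt{i/K}$. The map $\Gamma\mapsto\Phi_t(\Gamma Y)$ is $1$-Lipschitz.

The nonzero block of $Y$ is a product of two contractions, of sizes $r\times i$ and $i\times(d/K)$. Take volumetric nets of both unit balls at radius $1/(2\sqrt K)$ in the spectral norm. Their products form a $K^{-1/2}$-net of $\mathcal Y$ that lies in $\mathcal Y$. Since $r\le d/K$, the logarithm of its size is at most
\[
2i(r+d/K)\ln(5\sqrt K)\le4i(d/K)\ln(5\sqrt K).
\]
We apply (G1) with $u^2=5(i/K)\ln(5\sqrt K)$ at every point of the net. The total failure probability is at most $e^{-d/K}\le e^{-\sqrt d}$.

If $\|\Gamma\|\le2$, moving $Y$ to its nearest net point changes $\Gamma Y$ by at most $2\sqrt{2i/K}$ in the Frobenius norm. Consequently
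\[
\sup_{Y\in\mathcal Y}\Phi_t(\Gamma Y)\le C\sqrt{i\ln(2K)/K}.
\]
There are at most $2d$ triples $(K,i,j)$. By (G2) and a union bound, this holds for all of them with the stated probability. The rest of the proof is deterministic.

The sum of the $i$ largest singular values of $E_jX\Gamma$ equals $\max_{Y\in\mathcal Y}|\Tr(E_jX\Gamma Y)|$. Eqs.~(\ref{Eq:clip}) and (\ref{Eq:Ej}) thus give
\begin{equation}\label{Eq:beta}
s_i(E_jX\Gamma)\le\frac{\beta_j}{\sqrt i},\qquad
\beta_j=C\sqrt{\frac{\ln(2K)}K}\,\|E_jX\|_F+\sqrt K\,\|X\|_{\cP}.
\end{equation}

\emph{Joining the blocks.} Let $Y\in\mathbb C^{r\times d}$ be any contraction of rank at most $k$, and put $Y_j=YE_j$. Then $s_i(Y_j)\le1$ and $\sum_j\|Y_j\|_F^2\le k$. By H\"older's inequality,
\[
\sum_{i\le k}\frac{s_i(Y_j)}{\sqrt i}\le\Big(\sum_is_i(Y_j)^3\Big)^{1/3}\Big(\sum_{i\le k}i^{-3/4}\Big)^{2/3}\le3k^{1/6}\|Y_j\|_F^{2/3}.
\]
We have $\Tr(X\Gamma Y)=\sum_j\Tr(E_jX\Gamma Y_j)$. Von Neumann's trace inequality, Eq.~(\ref{Eq:beta}) and H\"older's inequality with exponents $2,3,6$ give
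\[
|\Tr(X\Gamma Y)|\le3k^{1/6}\sum_j\beta_j\|Y_j\|_F^{2/3}\le3\sqrt k\,K^{1/6}\|\beta\|_2.
\]
The maximum of the left side over $Y$ is at least $k\,s_k(X\Gamma)$. Since $\sum_j\|E_jX\|_F^2=\|X\|_F^2$, we obtain
\[
\sqrt k\,s_k(X\Gamma)\le CK^{-1/3}\sqrt{\ln(2K)}\,\|X\|_F+3K^{7/6}\|X\|_{\cP}.
\]
Finally, take $K$ to be the largest power of two not exceeding $\theta^{-4}$. Then $K\le\sqrt d$, the first coefficient is at most $CK^{-1/4}\le C\theta$, and $K^{7/6}\le\theta^{-5}$.
\end{proof}

Summing Lemma~\ref{Lem:block} over $k$ at a constant $\theta$ would produce $\theta\sqrt r\,\|X\|_F$, which can be much larger than $\|X\|_*$. We therefore first subtract an approximation of $X$ from a net. The net is chosen among matrices that themselves have small $\|\cdot\|_{\cP}$, so that the lemma still applies to the remainder.

\begin{lemma}\label{Lem:nuclear}
There is an absolute constant $C_0\ge1$ such that, for each fixed $\tau\in[d^{-1/20},1]$, with probability at least $1-Ce^{-c\sqrt d}$ every $X\in\mathbb C^{d\times d}$ satisfies
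\[
\|X\Gamma\|_*\le C_0\,\tau\,\max\left\{\|X\|_*,\ \tau^{-11}\sqrt r\,\|X\|_{\cP}\right\}.
\]
\end{lemma}

\begin{proof}
By homogeneity, it suffices to prove $\|X\Gamma\|_*\le C\tau$ on the deterministic set
\[
\mathcal K=\{X:\ \|X\|_*\le1,\ \|X\|_{\cP}\le\tau^{11}/\sqrt r\}.
\]
For $k\le r$ put $\tau_k=\tau(k/r)^{1/40}$. Then $d^{-1/16}\le\tau_k\le1$, and in particular $\tau_k\ge\sqrt{r/d}$. Let $\mathcal N_k$ be a maximal subset of $\mathcal K$ that is $1/(\tau_k\sqrt k)$-separated in the Frobenius norm. By (G3), $\ln|\mathcal N_k|\le C\tau_k^2kd$.

For $B\in\mathcal N_k$, let $B'$ be $B$ with its $k-1$ largest singular values set to zero. Then $\|B'\|\le1/k$ and $\|B'\|_F\le1/\sqrt k$. The function $\|B'\Gamma\|_F$ is $(1/k)$-Lipschitz in $\Gamma$, and its mean is at most $\sqrt{r/(dk)}\le\tau_k/\sqrt k$. We apply (G1) with $u=C\tau_k\sqrt k$ for a large enough $C$. Outside an event of probability $e^{-\tau_k^2kd}\le e^{-\sqrt d}$, all $B\in\mathcal N_k$ satisfy
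\begin{equation}\label{Eq:netpart}
s_k(B'\Gamma)\le\|B'\Gamma\|_F/\sqrt k\le C\tau_k/k.
\end{equation}
Assume this for every $k\le r$, together with the event of Lemma~\ref{Lem:block}.

Given $X\in\mathcal K$ and $k\le r$, choose $B\in\mathcal N_k$ with $\|X-B\|_F\le1/(\tau_k\sqrt k)$. Both matrices lie in $\mathcal K$, so $\|X-B\|_{\cP}\le2\tau^{11}/\sqrt r$. Lemma~\ref{Lem:block} with $\theta=\tau_k^2$ gives
\begin{equation}\label{Eq:rempart}
s_k((X-B)\Gamma)\le C\left(\tau_k/k+\tau\,r^{-1/4}k^{-3/4}\right).
\end{equation}
Write $X=(B-B')+B'+(X-B)$. The first term has rank less than $k$. By Weyl's inequality for singular values, $s_{3k-2}(X\Gamma)$ is at most the sum of the bounds (\ref{Eq:netpart}) and (\ref{Eq:rempart}). Hence
\[
\|X\Gamma\|_*\le3\sum_{k\le r}s_{3k-2}(X\Gamma)\le C\tau\sum_{k\le r}\left(r^{-1/40}k^{-39/40}+r^{-1/4}k^{-3/4}\right)\le C\tau.\qedhere
\]
\end{proof}

\begin{lemma}\label{Lem:pos}
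If $\rho$ is $\eta$-aligned with a projector $\Pi$, then every state $\sigma$ satisfies
\[
\|\sigma-\rho\|_*\le6\eta^{-2}\|(\sigma-\rho)\Pi\|_*.
\]
\end{lemma}

\begin{proof}
Let $U$ be an isometry onto the range of $\rho$. By assumption, $M=U^\dagger\Pi U\succeq\eta^2\Id$. The matrix $J=\Pi UM^{-1}U^\dagger$ satisfies $J=\Pi J$ and $U^\dagger J=U^\dagger$. Also $J^\dagger J=UM^{-1}U^\dagger$, so $\|J\|\le1/\eta$.

Put $\Delta=\sigma-\rho$. Since $\rho(\Id-J)=0$, we have $(\Id-J)^\dagger\Delta(\Id-J)\succeq0$. Equivalently,
\[
\Delta\succeq L:=J^\dagger\Delta+\Delta J-J^\dagger\Delta J.
\]
Here $\|L\|_*\le3\eta^{-2}\|\Delta\Pi\|_*$. Eq.~(\ref{Eq:neg}) now gives $\|\Delta\|_*\le-2\Tr(Q_-L)\le2\|L\|_*$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{Thm:spread}]
Take $\tau=\eta^2/(24C_0)$, which is at least $d^{-1/20}$ for large $d$. On the event (G2), $\|X\Pi\|_*\le2\|X\Gamma\|_*$ for all $X$. For $\Delta=\sigma-\rho$, Lemmas~\ref{Lem:pos} and~\ref{Lem:nuclear} give
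\[
\|\Delta\|_*\le\tfrac12\max\left\{\|\Delta\|_*,\ \tau^{-11}\sqrt r\,\|\Delta\|_{\cP}\right\}.
\]
If $\Delta\ne0$, the maximum must be attained by the second entry. Thus $\alpha(\rho)\ge\tau^{11}/\sqrt r$.
\end{proof}

\subsection{The proof of Theorem \ref{Thm:alg}}
\begin{proof}
\emph{Three sampling bounds.} Put $\nu=a/16$. Let $\xi_i=-1$ for $i\in\mathcal F$ and $\xi_i=1$ otherwise. We apply Lemma~\ref{Lem:sample} to $h(x)=|x|$ with these signs, and then to $h(x)=|x|$ and $h(x)=(|x|-2/a)_+$ with all signs equal to $1$. For $m\ge Cd/a^2$, each deviation is at most $\nu$. With the stated probability, all Hermitian $X$ and all sets $\mathcal E$ of size at most $qm$ therefore satisfy
\begin{align}
\frac1m\sum_i\xi_i|\widehat X(S_i)|&\ge(1-2p)\|X\|_{\cP}-\nu\|X\|_*,\label{Eq:E1}\\
\frac1m\sum_i|\widehat X(S_i)|&\le\|X\|_F+\nu\|X\|_*,\label{Eq:E2}\\
\frac1m\sum_{i\in\mathcal E}|\widehat X(S_i)|&\le(a/4+\nu)\|X\|_*.\label{Eq:E3}
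\end{align}
To see the last bound, normalize $\|X\|_*=1$. The left side is at most $2q/a+\E_P(|\widehat X(P)|-2/a)_++\nu$, and each of the first two terms is at most $a/8$.

\emph{Growth of the objective.} Let $\sigma$ be a state and $\Delta=\sigma-\rho$. When $\rho$ is replaced by $\sigma$, an absolute residual on $\mathcal F\cup\mathcal E$ decreases by at most $|\Tr(S_i\Delta)|$. Every other one increases by at least $|\Tr(S_i\Delta)|-2|y_i-\Tr(S_i\rho)|$. Since $(1-2p)\|\Delta\|_{\cP}\ge2a\|\Delta\|_*$, Eqs.~(\ref{Eq:E1}) and (\ref{Eq:E3}) give
\begin{equation}\label{Eq:sharp}
f(\sigma)-f(\rho)\ge(2a-a/2-3\nu)\|\Delta\|_*-2\lambda\ge a\|\Delta\|_*-2\lambda.
\end{equation}

\emph{The projection.} Let $X^+=\mathcal H_R(Z)$ and $\Delta^+=X^+-\rho$. We claim that
\begin{equation}\label{Eq:proj}
\langle X^+-Z,\Delta^+\rangle\le\frac{a^2}{1024\sqrt r}\|\Delta^+\|_*^2.
\end{equation}
The matrix $N=Z-\vartheta\Id-X^+$ vanishes on the range of $X^+$, so the left side equals $\langle N,\rho\rangle$. If $R=d$, then $N\preceq0$ and the claim follows.

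Otherwise $N\preceq x_RQ$, where $x_R$ is the $R$-th eigenvalue of $X^+$ and $Q$ projects onto the kernel of $X^+$. We have $\Tr(Q\rho)=-\Tr(Q\Delta^+)\le\|\Delta^+\|_*/2$. By Weyl's inequality, $x_R$ is at most the $(R-r)$-th largest eigenvalue of $\Delta^+$, and hence at most $\|\Delta^+\|_*/(2(R-r))$. Since $R-r\ge256\sqrt r/a^2$, Eq.~(\ref{Eq:proj}) follows.

\emph{One step.} Put $e_k=2\bar\gamma^k$, so that the step size is $s=ae_k/32$. Suppose that
\[
\|X_k-\rho\|_F\le e_k\quad\text{and}\quad f(X_k)-f(\rho)\ge2\lambda.
\]
We show that $\|X_{k+1}-\rho\|_F\le e_{k+1}$. Write $\Delta=X_k-\rho$, $D=X_{k+1}-X_k$ and $\Delta^+=\Delta+D$. Let $x=\|\Delta\|_*$ and $u=\|D\|_F$. Applying Eq.~(\ref{Eq:neg}) with the negative projector of $\Delta^+$ gives
\[
\|\Delta^+\|_*\le x+2\sqrt r\,u,\qquad\text{and so}\qquad\|D\|_*\le2x+2\sqrt r\,u.
\]
By Eq.~(\ref{Eq:E2}) and $2\nu\sqrt r\le1$, we get $|\langle G_k,D\rangle|\le2u+ax/8$. By convexity and Eq.~(\ref{Eq:sharp}),\[
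\langle G_k,\Delta\rangle\ge f(X_k)-f(\rho)\ge ax/2.
\]
Eq.~(\ref{Eq:proj}) with $Z=X_k-sG_k$ bounds $\langle D+sG_k,\Delta^+\rangle$. Combining these estimates,
\begin{align*}
\|\Delta^+\|_F^2-\|\Delta\|_F^2&=2\langle D,\Delta^+\rangle-u^2\\
&\le-\tfrac34sax+4su-u^2+\frac{a^2(x^2+4ru^2)}{256\sqrt r}.
\end{align*}
Since $x\le2\sqrt r\,e_k$ and $a^2\le1/r$, the last term is at most $sax/4+u^2/2$. Also $4su-u^2/2\le8s^2$ and $x\ge\|\Delta\|_F$. Therefore
\[
\|\Delta^+\|_F^2\le\|\Delta\|_F^2-\frac{a^2e_k}{64}\|\Delta\|_F+\frac{a^2e_k^2}{128}.
\]
The right side is convex in $\|\Delta\|_F\in[0,e_k]$. At both endpoints it is at most $(1-a^2/128)e_k^2=e_{k+1}^2$.

\emph{The output.} Initially $\|X_0-\rho\|_F\le2=e_0$. By induction, either some iterate has $f(X_k)-f(\rho)<2\lambda$, or $\|X_T-\rho\|_F\le2\bar\gamma^T$. In the second case, Eqs.~(\ref{Eq:E2}) and (\ref{Eq:neg}) give $f(X_T)-f(\rho)\le4\bar\gamma^T$. In both cases $f(\widehat\rho)-f(\rho)\le2\lambda+4\bar\gamma^T$, and Eq.~(\ref{Eq:sharp}) completes the proof.
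\end{proof}

\section{Limits of robust tomography}\label{S:limits}
The order $rd$ in Theorem~\ref{Thm:simple} is that of the $2r(d-r)$ real parameters of the support. We now turn to the outlier rates and to the assumption on the state.

\begin{proposition}\label{Prop:limits}
Let $\lambda=0$, let $W\ne\Id$ be a Pauli observable, and put $\rho'=W\rho W$.
\begin{itemize}
\item[(i)] If $p=1/2$, the adversary can give the data of $\rho$ and $\rho'$ the same distribution.
\item[(ii)] If $q>1/4$ is fixed, the adversary can make the two data sets identical, with probability tending to one as $m\to\infty$.
\item[(iii)] If $\rho$ is a pure stabilizer state, then $W$ can be chosen so that $\rho'$ is orthogonal to $\rho$ and $q=5/d$ suffices to make the data sets identical, with probability at least $9/10$.
\end{itemize}
\end{proposition}

\begin{proof}
For (i), the adversary reports the values of the other state on $\mathcal F$. For (ii), the two states differ only on observables that anticommute with $W$, and these form half of $\cP$. The adversary reports the values of $\rho$ on half of the sampled ones and those of $\rho'$ on the rest. For (iii), let $W$ anticommute with some stabilizer of $\rho$. The states are then orthogonal and differ on $d/2$ observables. The expected number of these in the sample is $m/(2d)$, and Markov's inequality applies.
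\end{proof}

Conjugation by $W$ preserves the Haar measure, so (i) and (ii) apply to the states covered by Theorem~\ref{Thm:simple}.

Random failures do not hide a stabilizer state statistically. Two distinct stabilizer states have fidelity at most $1/2$, so by Parseval's identity they differ on at least $d/4$ observables. There are $2^{O(n^2)}$ such states. For fixed $p<1/2$ and $m=O(d\log^2d)$, Chernoff's bound shows that the true state agrees with the most data. The next theorem indicates that the obstacle is computational.

For a stabilizer state $s$, let $\mathcal D_s$ be the following distribution of pairs $(P,y)$. The observable $P$ is uniform. The value $y$ equals $\langle s|P|s\rangle$ with probability $1-p$ and is otherwise a uniform sign. Given a query $h$ with values in $[0,1]$ and mean $\omega$, the oracle $\mathrm{VSTAT}(m)$ may return any number within $\max\{1/m,\sqrt{\omega(1-\omega)/m}\}$ of $\omega$. This is the standard statistical query model for sample size $m$. The proof below uses the average correlation method of \cite{FGRVX}.

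\begin{theorem}\label{Thm:SQ}
Let $0<p<1/2$, let $1\le j\le n$ be an integer, and let $1\le m\le pd^2/2^{j+3}$. Suppose that an algorithm accesses $\mathcal D_s$ through $\mathrm{VSTAT}(m)$, and recovers every stabilizer state $s$ to nuclear norm error $1/2$ with probability at least $1/2$. Then it makes at least $2^{j^2/2}/(12d)$ queries in the worst case. For fixed $p$, fixed $\delta>0$ and $m\le d^{2-\delta}$, this gives $d^{\Omega(\log d)}$ queries.
\end{theorem}

\begin{proof}
Let $\mathcal D_0$ be the corresponding distribution for the state $\Id/d$, and let $L_s$ be the density of $\mathcal D_s$ with respect to it. Let $\Lambda_s$ be the stabilizer group of $s$ without signs, viewed as a Lagrangian subspace of $\mathbb F_2^{2n}$. The function $L_s-1$ vanishes unless $P\in\Lambda_s\setminus\{\Id\}$. For such $P$, it equals $-1$ at $y=0$, equals $2(1-p)/p$ at the correct sign, and vanishes at the other sign. Hence
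\[
0\le\E_{\mathcal D_0}(L_s-1)(L_{s'}-1)\le\frac{2|\Lambda_s\cap\Lambda_{s'}|}{pd^2}.
\]

Fix a query $h$, with means $\omega_s$ and $\omega_0$. Let $\mathcal B$ be the set of states for which $\omega_0$ is not a valid answer. Suppose that $\mathcal B$ contains a fraction $\beta>0$ of all stabilizer states. For $s\in\mathcal B$,
\[
0<\operatorname{Var}_{\mathcal D_0}(h)\le\omega_0(1-\omega_0)\le\omega_s(1-\omega_s)+|\omega_s-\omega_0|\le2m(\omega_s-\omega_0)^2.
\]
We average the identity $\omega_s-\omega_0=\E_{\mathcal D_0}(h-\omega_0)(L_s-1)$ over $s\in\mathcal B$, each term multiplied by its sign. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{Eq:inter}
\E_{s,s'\in\mathcal B}|\Lambda_s\cap\Lambda_{s'}|\ge\frac{pd^2}{4m}\ge2^{j+1}.
\end{equation}

A fixed $\Lambda_s$ has at most $4\cdot2^{j(n-j)}$ subspaces of dimension $j$. Each lies in a uniformly random Lagrangian subspace with probability $\prod_{i=n-j+1}^n(2^i+1)^{-1}$. Thus $\dim(\Lambda_s\cap\Lambda_{s'})\ge j$ for at most a fraction $4\cdot2^{-j^2/2}$ of all $s'$. The left side of Eq.~(\ref{Eq:inter}) is therefore at most $2^j+4d\,2^{-j^2/2}/\beta$. It follows that $\beta\le4d\,2^{-j^2/2}$.

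Let the oracle answer $\omega_0$ whenever this is valid. Fix the random choices of an algorithm that makes at most $N$ queries. For all but a fraction $4Nd\,2^{-j^2/2}$ of the states, it receives the same answers and returns the same output. Distinct stabilizer states are at distance at least $\sqrt2$ in nuclear norm, so this output is correct for at most one state. There are at least six states, so $1/2\le4Nd\,2^{-j^2/2}+1/6$. This proves the bound, and the last claim follows by taking $j$ proportional to $n$.
\end{proof}

\begin{remark}
The exponent $2$ is sharp. For $\Delta=\sigma-\rho$ we have $\|\Delta\|_F^2\le\sqrt d\,\|\Delta\|_*\|\Delta\|_{\cP}$. By Eq.~(\ref{Eq:neg}), every pure state has spread at least $1/(4\sqrt d)$, so Theorem~\ref{Thm:alg} recovers it from $O(d^2)$ values at fixed $p<1/2$. Theorem~\ref{Thm:SQ} concerns only the statistical query model, and it is not a lower bound for all algorithms.
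\end{remark}

\section{Conclusion}\label{S:concl}
How well Pauli tomography resists gross errors depends strongly on the state. Stabilizer states are fragile against adversarial errors, and they are hard for statistical query algorithms even under random ones. A state of rank $r\le\sqrt d$ whose support is randomly perturbed by any fixed amount is recoverable in polynomial time from $O(rd)$ observables. This holds at every fixed failure rate below $1/2$, with no dependence on the condition number.

Several points remain open. The adversarial fraction that we prove is $c/r$ for a small constant $c$, while the upper limit is $1/4$. We do not know the sharp constant, or whether efficient algorithms need the factor $1/r$. Our iteration count also carries a factor $r$ that RGD avoids on clean data. Finally, the constants are far from optimized, and we have made no numerical study of the small systems used in current experiments.

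\begin{thebibliography}{99}
\bibitem{GLFBE} D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker and J. Eisert. Quantum state tomography via compressed sensing. \emph{Phys. Rev. Lett.} 105, 150401, 2010.
\bibitem{Liu} Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. \emph{NeurIPS}, 2011.
\bibitem{FGLE} S. T. Flammia, D. Gross, Y.-K. Liu and J. Eisert. Quantum tomography via compressed sensing: error bounds, sample complexity and efficient estimators. \emph{New J. Phys.} 14, 095022, 2012.
\bibitem{KKP} A. Kyrillidis, A. Kalev, D. Park, S. Bhojanapalli, C. Caramanis and S. Sanghavi. Provable compressed sensing quantum state tomography via non-convex methods. \emph{npj Quantum Inf.} 4, 36, 2018.
\bibitem{HKYCH} M.-C. Hsu, E.-J. Kuo, W.-H. Yu, J.-F. Cai and M.-H. Hsieh. Quantum state tomography via non-convex Riemannian gradient descent. arXiv:2210.04717, 2022.
\bibitem{CT} E. J. Cand\`es and T. Tao. Decoding by linear programming. \emph{IEEE Trans. Inf. Theory} 51, 2005.
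\bibitem{LZSV} X. Li, Z. Zhu, A. M.-C. So and R. Vidal. Nonconvex robust low-rank matrix recovery. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{CCD} V. Charisopoulos, Y. Chen, D. Davis, M. D\'iaz, L. Ding and D. Drusvyatskiy. Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence. \emph{Found. Comput. Math.} 21, 2021.
\bibitem{TMC} T. Tong, C. Ma and Y. Chi. Low-rank matrix recovery with scaled subgradient methods: fast and robust convergence without the condition number. \emph{IEEE Trans. Signal Process.} 69, 2021.
\bibitem{CHY} H. Cai, L. Huang and J. You. Quantized low-rank quantum state tomography: hyperbolic quantization and Riemannian least-squares recovery. arXiv:2608.27503, 2026.
\bibitem{MS} M. Ma and J. Shang. Simultaneous reconstruction of quantum process and noise via corrupted sensing. arXiv:2602.05604, 2026.
\bibitem{ABCL} M. Aliakbarpour, V. Braverman, N.-H. Chia and Y. Liu. Adversarially robust quantum state learning and testing. \emph{FOCS}, 2025.
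\bibitem{Hand} P. Hand. PhaseLift is robust to a constant fraction of arbitrary errors. \emph{Appl. Comput. Harmon. Anal.} 42, 2017.
\bibitem{Li} X. Li. Compressed sensing and matrix completion with constant proportion of corruptions. \emph{Constr. Approx.} 37, 2013.
\bibitem{NT} N. H. Nguyen and T. D. Tran. Exact recoverability from dense corrupted observations via $\ell_1$-minimization. \emph{IEEE Trans. Inf. Theory} 59, 2013.
\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 2004.
\bibitem{Goffin} J.-L. Goffin. On convergence rates of subgradient optimization methods. \emph{Math. Program.} 13, 1977.
\bibitem{KBCK} A. Kyrillidis, S. Becker, V. Cevher and C. Koch. Sparse projections onto the simplex. \emph{ICML}, 2013.
\bibitem{JTK} P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}, 2014.
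\bibitem{LOH} L. Leone, S. F. E. Oliviero and A. Hamma. Stabilizer R\'enyi entropy. \emph{Phys. Rev. Lett.} 128, 050402, 2022.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{FGRVX} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64, 2017.
\bibitem{CDBBT} C.-F. Chen, A. M. Dalzell, M. Berta, F. G. S. L. Brand\~ao and J. A. Tropp. Sparse random Hamiltonians are quantumly easy. \emph{Phys. Rev. X} 14, 011014, 2024.
\bibitem{BvH} A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.
\bibitem{LN} R. Lidl and H. Niederreiter. \emph{Finite Fields}. Cambridge University Press, second edition, 1997.
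\end{thebibliography}

\appendix
\section{Appendix}

\subsection{The proof of Lemma \ref{Lem:sample}}\label{App:sample}
\begin{proof}
Let $H=\sum_{i\le m}\epsilon_iS_i$, with independent uniform signs $\epsilon_i$. We first show that
\begin{equation}\label{Eq:norm}
\E\|H\|\le C(\sqrt m+n).
\end{equation}
Bounds of this kind are known \cite{CDBBT}. We give a short proof by comparison with a smaller dimension, an idea taken from \cite{BvH}.

Expand $d^{-1}\E\Tr H^{2D}$ into words in the $S_i$. Only words in which every index occurs an even number of times contribute. On one qubit, label the factor of $S_i$ by uniform bits $(x_i,z_i)$. Exchanging the letters $i$ and $j$ produces the sign $(-1)^{x_iz_j+x_jz_i}$. Sorting the word therefore turns it into $(-1)^{x^{\mathsf T}Az}$ times the identity, where the binary matrix $A$ depends only on the word. The mean of this sign is $2^{-\operatorname{rank}A}$, with the rank taken over $\mathbb F_2$. On $n$ qubits the word contributes $2^{-n\operatorname{rank}A}$, which is nonincreasing in $n$.

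Let $H'$ be the same random sum on $n'=\lceil\log_2n\rceil\le n$ qubits, and take $D=2^{n'}\in[n,2n)$. The comparison gives
\[
\E\|H\|^{2D}\le\E\Tr H^{2D}\le\frac dD\,\E\Tr H'^{2D}\le d\,\E\|H'\|^{2D}.
\]
For a unit vector $v\in\mathbb C^D$, the quantity $\langle v|H'|v\rangle$ is a sum of independent centered terms, each bounded by $1$, with total variance $m/D$. By Bernstein's inequality, its $L^{2D}$ norm is at most $C(\sqrt m+D)$. The norm $\|H'\|$ is at most twice the maximum of $|\langle v|H'|v\rangle|$ over a $\frac14$-net of the sphere, which has at most $9^{2D}$ points. Since $d^{1/(2D)}\le\sqrt2$, Eq.~(\ref{Eq:norm}) follows.

Now let $Z$ be $m$ times the supremum of the deviation in the lemma. Symmetrization and the contraction principle \cite[Ch.~11]{BLM} each cost a factor $2$, so for $m\ge d$,
\[
\E Z\le4\,\E\sup_{\|X\|_*\le1}\Big|\sum_i\epsilon_i\widehat X(S_i)\Big|=4\sqrt d\,\E\|H\|\le C\sqrt{md}.
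\]
Bousquet's inequality \cite[Ch.~12]{BLM} applies to suprema of sums of $m$ centered i.i.d.\ terms, each bounded by $B$ and of variance at most $w$. It implies
\[
\Pr\left[Z>2\E Z+\sqrt{2mwx}+2Bx\right]\le e^{-x}.
\]
Here $B=2\sqrt d$ and $w=1$, because $|\widehat X(P)|\le\sqrt d$ and $\|X\|_F\le1$. Taking $x=\sqrt d$ gives $Z\le C\sqrt{md}$ with the stated probability.
\end{proof}

\subsection{The proof of Proposition \ref{Prop:flat}}\label{App:flat}
\begin{proof}
We use the standard fourth-moment identity for Pauli matrix elements. Let $v$ be a unit vector. Write $\chi(P,W)=1$ if $P$ and $W$ commute, and $\chi(P,W)=-1$ otherwise. Expanding in the Pauli basis gives
\[
|\langle v|P|g\rangle|^2=\frac1d\sum_{W\in\cP}\chi(P,W)\langle g|W|g\rangle\langle v|W|v\rangle.
\]
By orthogonality of the characters $\chi(\cdot,W)$, and since $\sum_W\langle v|W|v\rangle^2=d$,
\[
\E_P\big|\widehat{gv^\dagger}(P)\big|^4=\sum_{W\in\cP}\langle g|W|g\rangle^2\langle v|W|v\rangle^2\le1+\mu.
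\]
Let $\Delta=\sigma-\psi\psi^\dagger$ for a state $\sigma$. Applying Eq.~(\ref{Eq:clip}) and maximizing over $v$, we get
\[
\|\Delta g\|_2\le t\|\Delta\|_{\cP}+\frac{\sqrt{1+\mu}}{4t}\|\Delta\|_*.
\]
Lemma~\ref{Lem:pos} with $\Pi=gg^\dagger$ gives $\|\Delta\|_*\le6\eta^{-2}\|\Delta g\|_2$. The choice $t=3\sqrt{1+\mu}/\eta^2$ proves the bound on the spread.

For the cubic phase state, identify bit strings with $\mathbb F_d$ through any basis over $\mathbb F_2$. The Pauli observables are indexed by pairs $(u,w)\in\mathbb F_d^2$, and their expectation values have modulus
\[
\frac1d\Big|\sum_{x\in\mathbb F_d}(-1)^{\operatorname{tr}((x+u)^7+x^7+wx)}\Big|.
\]
This vanishes if $u=0$ and $w\ne0$. If $u\ne0$, the polynomial begins with $ux^6+u^2x^5$. Since $\operatorname{tr}(ux^6)=\operatorname{tr}(u^{1/2}x^3)$, it can be replaced by a polynomial of degree exactly five. Weil's bound \cite[Thm.~5.38]{LN} states that such a sum has modulus at most $(\ell-1)\sqrt d$ when the degree $\ell$ is odd. Hence $|\langle g|P|g\rangle|\le4/\sqrt d$ for every $P\ne\Id$.
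\end{proof}

\end{document}
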